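\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{a4wide}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\eps{\varepsilon}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\newcommand{\M}{M^{RLE}}
\newcommand{\Hl}{\underline{H}}
\newcommand{\Hu}{\overline{H}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[The sharp R\'enyi order for run-length encoded sequences]{Polynomial mixing and the sharp R\'enyi order for pattern matching in run-length encoded sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

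\begin{abstract}
We consider the longest common substring of the run-length encodings of independent copies of a non-constant stationary process on a finite alphabet. Suppose that the process is $\alpha$-mixing with $\alpha(g)=O(g^{-a})$, $a\geq0$. For two copies, we prove that the lower limit of this length divided by $\log n$ is almost surely at least $2/\Hu_q$, where $\Hu_q$ is the upper R\'enyi entropy of order $q=(2a+2)/(a+2)$ of the pushforward measure. This order is optimal for every $a$, and for every $a>0$ we construct a binary process attaining the bound. The case $a=0$ needs no rate and involves the Shannon entropy. For $\rho$-mixing processes, at any rate, the lower and upper limits are given exactly by the R\'enyi entropies of order $2$, and for $\psi$-mixing processes the limit always exists. We prove the corresponding results for any number of copies, with no hypothesis on the lengths of the runs.
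\end{abstract}

\maketitle

\section{Introduction}

Data are often stored and compared in compressed form. One of the simplest lossless schemes is run-length encoding (RLE), which replaces each maximal block of equal letters by the letter and the size of the block. For instance, the run-length encoder $f$ sends
\[aaaaabccccccaaab \qquad\text{to}\qquad (a,5)(b,1)(c,6)(a,3)(b,1).\]

A standard measure of the similarity of two sequences is the length $M_n$ of the longest string occurring among the first $n$ symbols of both. To interpret it, one has to know how large it is for independent sequences. Arratia and Waterman \cite{AW} found its logarithmic growth for i.i.d.\ and Markov sequences, and Karlin and Ost \cite{KO} obtained limit laws for uniformly mixing ones. Barros, Liao and Rousseau \cite{BLR} showed that $M_n/\log n\to2/H_2(\mu)$ almost surely when the R\'enyi entropy $H_2(\mu)$ exists and is positive, and the law $\mu$ is exponentially $\alpha$-mixing or polynomially $\psi$-mixing. This was extended to several sequences in \cite{BR}, and to encoders of limited compression in \cite{CLR}.

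The run-length encoder is not of the latter kind, and it was treated by Rousseau \cite{R}. Write $\M_n(x,y)=M_n(f(x),f(y))$. The main theorem of \cite{R} gives
\begin{equation}\label{eqknown}
\lim_{n\to\infty}\frac{\M_n}{\log n}=\frac{2}{H_2(f_*\mu)}\qquad\text{almost surely}
\end{equation}
under the same mixing hypotheses, provided that $H_2(f_*\mu)$ exists and is positive and that long runs are exponentially unlikely.

These mixing hypotheses have remained the standard ones. For unencoded sequences, Shaabanian \cite{Sha} recently obtained finer thresholds. There too, exponential $\alpha$-mixing or polynomial $\psi$-mixing is assumed in order to have long matches for all large $n$, while $\psi$-mixing at an arbitrary rate is shown to give them for infinitely many $n$. For the related problem of the shortest distance between orbits, Rousseau and Todd \cite{RT} treated slowly mixing maps which have a good inducing scheme, and gave slowly mixing examples where the analogue of \eqref{eqknown} fails.

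Here we determine what a given polynomial rate of $\alpha$-mixing guarantees. The answer involves a R\'enyi entropy whose order depends on the rate. We prove (Theorems~\ref{thup} and~\ref{thmain}) that for a non-constant $\alpha$-mixing process on a finite alphabet with $\alpha(g)=O(g^{-a})$, almost surely
\begin{equation}\label{eqintro}
\frac{2}{\Hu_{q}(f_*\mu)}\leq\liminf_{n\to\infty}\frac{\M_n}{\log n}\leq\limsup_{n\to\infty}\frac{\M_n}{\log n}\leq\frac{2}{\Hl_2(f_*\mu)},
\qquad q=\frac{2a+2}{a+2}.
\end{equation}
For every $a>0$ there is such a process for which the limit equals the left-hand side and no larger order can be used (Theorem~\ref{thsharp}). For $a=0$, where no rate is assumed, $q=1$ and the entropy on the left is the Shannon entropy per run. The closest earlier statements of that kind known to us are the waiting time theorems of Shields \cite{Shi} and Marton and Shields \cite{MS}, which concern a single unencoded word and the smaller class of weak Bernoulli processes.

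Letting $a\to\infty$ in \eqref{eqintro} recovers the $\alpha$-mixing case of \cite{R}, without the condition on runs. We also show that $q=2$ is allowed for every $\rho$-mixing process, whatever its rate. In particular \eqref{eqknown} holds for every non-constant $\psi$-mixing process, with no further assumption (Corollary~\ref{cor}). All the results are proved for any number of sequences.

The proofs in \cite{BLR,R,Sha} bound the variance of the total number of matches, which requires fast mixing. We instead keep only the words above a well-chosen probability level, sample each sequence at well-separated times, and replace the samples by independent ones, one sequence at a time. A separate argument gives almost sure statements without any summability of the mixing coefficients.

\section{Longest common substring for RLE sequences}\label{secres}

Let $\cA$ be a finite alphabet, $\N=\{0,1,\dots\}$, and $\sigma$ the shift on $\cA^\N$. By a \emph{source} we mean a stationary ergodic process on $\cA$ whose law $\mu$ satisfies
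\[\kappa:=\mu(x_0\neq x_1)>0.\]
This inequality only excludes constant processes. Let $T_k(x)$ be the total length of the first $k$ runs of $x$. By the ergodic theorem,
\begin{equation}\label{eqT}
T_k/k\to1/\kappa\qquad\text{almost surely.}
\end{equation}
Put $R(s)=\mu(x_0=\dots=x_{s-1})$. If $T_k>g\geq k$, then $x$ is constant on one of the first $k$ consecutive blocks of length $\lfloor g/k\rfloor$. Hence
\begin{equation}\label{eqtail}
\mu(T_k>g)\leq kR(\lfloor g/k\rfloor).
\end{equation}
Hypothesis (A) of \cite{R} says that $R(s)$ decays exponentially. We do not assume it.

\begin{definition}
Let $\cB=\cA\times\{1,2,\dots\}$. If $x$ consists of $l_1$ letters $c_1$, then $l_2$ letters $c_2\neq c_1$, and so on, its run-length encoding is $f(x)=(c_1,l_1)(c_2,l_2)\dots$. We write $f(x)_1^k\in\cB^k$ for its first $k$ symbols. For $r\geq2$, we denote by $\M_n=\M_n(x^1,\dots,x^r)$ the largest $k$ such that some word of $\cB^k$ is a substring of each of $f(x^1)_1^n,\dots,f(x^r)_1^n$.
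\end{definition}

The sequences $x^1,\dots,x^r$ will always be independent with law $\mu$. For a word $\omega=(c_1,l_1)\dots(c_k,l_k)$, we set
\[[\omega]=\{x:f(x)_1^k=\omega\},\qquad P(\omega)=\mu([\omega])=f_*\mu(\omega),\qquad \ell(\omega)=l_1+\dots+l_k,\]
and $P(W)=\sum_{\omega\in W}P(\omega)$ for $W\subset\cB^k$. If $\cF_s^t$ is the $\sigma$-algebra generated by the coordinates $s,\dots,t$, then $[\omega]\in\cF_0^{\ell(\omega)}$.

\begin{definition}
For $q>1$, let $Z_k(q)=\sum_{\omega\in\cB^k}P(\omega)^q$. The lower and upper R\'enyi entropies of order $q$ of $f_*\mu$ are
\[\Hl_q=\liminf_{k\to\infty}\frac{-\log Z_k(q)}{(q-1)k},\qquad \Hu_q=\limsup_{k\to\infty}\frac{-\log Z_k(q)}{(q-1)k},\]
and we write $H_q$ when they agree. For $q=1$ we set $\Hl_1=\Hu_1=H_1=h(\mu)/\kappa$, where $h(\mu)$ is the Shannon entropy rate of $\mu$.
\end{definition}

The set $[f(x)_1^k]$ contains the cylinder defined by $x_0,\dots,x_{T_k(x)}$. So \eqref{eqT} and the Shannon--McMillan--Breiman theorem give, for every $H>H_1$,
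\begin{equation}\label{eqsmb}
P\left(\left\{\omega\in\cB^k: P(\omega)\geq e^{-Hk},\ \ell(\omega)\leq 2k/\kappa\right\}\right)\underset{k\to\infty}\longrightarrow1.
\end{equation}
In particular $\Hu_q\leq H_1<\infty$. Moreover, since $Z_k(q)^{1/q}$ is non-increasing in $q$,
\begin{equation}\label{eqmono}
q\mapsto\frac{q-1}{q}\,\Hl_q\quad\text{and}\quad q\mapsto\frac{q-1}{q}\,\Hu_q\quad\text{are non-decreasing.}
\end{equation}

\begin{definition}
For two $\sigma$-algebras $\cG,\cG'$, let
\[\alpha(\cG,\cG')=\sup|\P(A\cap B)-\P(A)\P(B)|,\qquad \psi(\cG,\cG')=\sup\left|\frac{\P(A\cap B)}{\P(A)\P(B)}-1\right|,\]
where $A\in\cG$ and $B\in\cG'$ have positive probability. Let $\rho(\cG,\cG')$ be the supremum of the correlations between a function in $L^2(\cG)$ and a function in $L^2(\cG')$. Put $\alpha(g)=\sup_n\alpha(\cF_0^n,\cF_{n+g}^\infty)$, and define $\rho(g)$ and $\psi(g)$ likewise. The process is $\alpha$-, $\rho$- or $\psi$-mixing if the corresponding sequence tends to $0$.
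\end{definition}

One has $4\alpha(g)\leq\rho(g)\leq\psi(g)$, and every $\phi$-mixing process is $\rho$-mixing; see \cite{Br}. We use the convention $1/0=\infty$.

We begin with the upper bound. It is the first moment bound of \cite{R}, with hypothesis (A) removed.

\begin{theorem}\label{thup}
For every source and every $r\geq2$, almost surely
\[\limsup_{n\to\infty}\frac{\M_n}{\log n}\leq\frac{r}{(r-1)\Hl_r}\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\M_n}{\log n}\leq\frac{r}{(r-1)\Hu_r}.\]
\end{theorem}

Our main result is the lower bound. For $a\geq0$ and $r\geq2$, let
\[q(a,r)=\frac{r(a+1)}{a+r}.\]
This number increases from $1$ to $r$ as $a$ goes from $0$ to $\infty$.

\begin{theorem}\label{thmain}
Let $r\geq2$. Assume that one of the following holds:
\begin{enumerate}[(i)]
\item the source is $\alpha$-mixing, $\alpha(g)=O(g^{-a})$ for some $a\geq0$, and $q=q(a,r)$;
\item the source is $\rho$-mixing and $q=r$.
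\end{enumerate}
Then almost surely
\[\liminf_{n\to\infty}\frac{\M_n}{\log n}\geq\frac{r}{(r-1)\Hu_q}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\M_n}{\log n}\geq\frac{r}{(r-1)\Hl_q}.\]
\end{theorem}

The bound in case (i) is attained, even under hypothesis (A).

\begin{theorem}\label{thsharp}
Let $a>0$ and $\gamma=\frac18\log2$. There is a source on $\{0,1\}$ with $\alpha(g)=O(g^{-a})$ and $R(s)=O(2^{-s/4})$ such that
\begin{equation}\label{eqHq}
H_q=\frac{q}{q-1}\cdot\frac{a\gamma}{a+1}\qquad\text{for all }q\geq q(a,2),
\end{equation}
and such that, for every $r\geq2$, almost surely
\[\lim_{n\to\infty}\frac{\M_n}{\log n}=\frac1\gamma=\frac{r}{(r-1)H_{q(a,r)}}=\frac{a}{a+1}\cdot\frac{r}{(r-1)H_r}.\]
\end{theorem}

The entropy in \eqref{eqHq} is strictly decreasing in $q$. So, for $a>0$, Theorem~\ref{thmain}(i) is false for every order $q>q(a,r)$. The same holds for $a=0$: given $q>1$, use the source associated with some $a'>0$ such that $q(a',r)<q$.

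\begin{corollary}\label{cor}
Consider a source and let $r\geq2$.
\begin{enumerate}[(i)]
\item If $\alpha(g)=O(g^{-a})$ for some $a>0$, then almost surely
\[\liminf_{n\to\infty}\frac{\M_n}{\log n}\geq\frac{a}{a+1}\cdot\frac{r}{(r-1)\Hu_r},\]
and the factor $a/(a+1)$ is the best possible.
\item If the source is $\rho$-mixing, or if $\alpha(g)=O(g^{-a})$ for every $a>0$, then almost surely
\[\liminf_{n\to\infty}\frac{\M_n}{\log n}=\frac{r}{(r-1)\Hu_r}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\M_n}{\log n}=\frac{r}{(r-1)\Hl_r}.\]
\item If the source is $\psi$-mixing, then $H_r$ exists, $0<H_r<\infty$, and almost surely
\[\lim_{n\to\infty}\frac{\M_n}{\log n}=\frac{r}{(r-1)H_r}.\]
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eqmono}, $\Hu_{q(a,r)}\leq\frac{a+1}{a}\Hu_r$ and $\Hl_{q(a,r)}\leq\frac{a+1}{a}\Hl_r$. So (i) and (ii) follow from the three theorems. Part (iii) follows from (ii) and Proposition~\ref{proppsi} below.
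\end{proof}

\begin{remark}[Unencoded sequences]
Theorems~\ref{thup}, \ref{thmain} and~\ref{thsharp} also hold for the longest common substring of the original sequences, with the entropies of $\mu$ in place of those of $f_*\mu$. In the proofs one takes $f$ to be the identity, $T_k=\ell(\omega)=k$ and $\kappa=1$; the estimates on long runs are then not needed. This strengthens the corresponding finite alphabet results of \cite{BLR,BR} in the same way.
\end{remark}

Theorems~\ref{thup} and~\ref{thmain} are proved in Section~\ref{secproof}, which does not depend on Section~\ref{secex}. Theorem~\ref{thsharp} is our first example.

\section{Examples}\label{secex}

\subsection{A source with bursts of repeats}

We prove Theorem~\ref{thsharp}. The source is a sequence of fair bits, interrupted by rare bursts in which one word is repeated many times. The repetitions lower the R\'enyi entropies, but they do not create longer matches.

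\subsubsection*{Construction}
For $K\geq2$, put
\[c_K=\lceil e^{\gamma K/(a+1)}\rceil,\qquad L_K=5Kc_K,\qquad \pi_K=L_K^{-a-1}\leq e^{-\gamma K},\]
and let $z_K=0101\dots$ be the alternating word of length $K$. Fix $K_0\geq2$ such that $\sum_{K\geq K_0}L_K^{-a}\leq1/4$.

Each pair $(t,K)$ with $t\in\Z$ and $K\geq K_0$ is declared a \emph{burst of type $K$} with probability $\pi_K$. Its \emph{span} is $[t,t+L_K)$. Its \emph{label} is a word $uz_Ku'$, where $u$ and $u'$ each consist of $K$ fair bits. We also draw fair \emph{background} bits $(b_s)_{s\in\Z}$. All these choices are independent.

A burst of type $K$ is \emph{accepted} if its span meets the span of no other burst of type at least $K$. Accepted spans are disjoint. We cut each of them into $c_K$ \emph{cells} of length $5K$, and write the label of the burst in the middle $3K$ positions of every cell. At every other position $s$ we write $b_s$. This defines a stationary process $(X_s)_{s\in\Z}$. Given that $(t,K)$ is a burst, it is rejected with probability at most
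\begin{equation}\label{eqaccept}
\sum_{K'\geq K}\pi_{K'}(L_K+L_{K'})\leq2\sum_{K'\geq K}L_{K'}^{-a}\leq\frac12.
\end{equation}

\subsubsection*{Mixing rate}
Let $\Gamma$ be the event that no span longer than $g/4$ meets $[0,g]$. Since $L_K$ grows geometrically,
\[\P(\Gamma^c)\leq\sum_{K:L_K>g/4}\pi_K(L_K+g)\leq5\sum_{K:L_K>g/4}L_K^{-a}=O(g^{-a}).\]
Let $X^-$ and $X^+$ be the processes constructed using only the bursts with $t<g/2$ and with $t\geq g/2$, respectively. Then $(X^-_s)_{s\leq0}$ and $(X^+_s)_{s\geq g}$ are independent. On $\Gamma$, a span containing some $s\leq0$ ends before $g/4$, so any span meeting it starts before $g/4$. Also on $\Gamma$, a span containing some $s\geq g$ starts after $3g/4$, and any span meeting it starts after $g/2$. Thus on $\Gamma$ we have $X_s=X^-_s$ for $s\leq0$ and $X_s=X^+_s$ for $s\geq g$. It follows that $\alpha(g)\leq3\P(\Gamma^c)=O(g^{-a})$. In particular the process is ergodic.

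\subsubsection*{Windows}
Condition on the set of bursts, but not on their labels. Each $X_s$ is then either a fixed letter of some $z_K$ or one of the independent fair bits. Call an interval $I$ of $k$ positions \emph{rich} if it carries at least $k/4$ distinct fair bits. A rich interval spells any prescribed word with conditional probability at most $2^{-k/4}=e^{-2\gamma k}$.

We claim that \emph{every interval is rich or lies inside one copy of a label.} If $I$ is not contained in a cell, then it meets each cell in a (possibly empty) prefix or suffix. At least a quarter of any prefix or suffix of a cell is background, so $I$ is rich. Now let $I$ be contained in a cell, but not in its label. The fair bits of one cell are all distinct. If $I$ meets $z_K$, then it contains all of $u$ or all of $u'$. So at least half of the positions of $I$ carry distinct fair bits, and the claim follows.

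A constant word inside a label uses at most one letter of $z_K$. So the claim gives $R(s)=O(2^{-s/4})$, and in particular $\kappa>0$.

\subsubsection*{Upper bound on the matches}
Fix $\beta$ with $\gamma/(a+1)<\beta<\gamma$, and let $n=\lfloor e^{\beta k}\rfloor$. For large $k$ we have $L_k\leq n$. Suppose that two independent copies have a common unencoded substring of length $k$ within $[0,n)$. Then one of three events occurs.

The first is that the span of a burst of type $K>k$ meets $[0,n)$ in one of the copies. Its probability is at most $2\sum_{K>k}\pi_K(n+L_K)=O(ne^{-\gamma k}+L_k^{-a})$.

The second is that two intervals match and one of them is rich. Its probability is at most $n^2e^{-2\gamma k}$.

The third is that two labels share a substring of length $k$, where the labels belong to bursts of types $K,K'\leq k$, one in each copy, whose spans meet $[0,n)$. The expected number of such bursts of type $K$ in one copy is at most $2ne^{-\gamma K}$. A substring of length $k$ of a label of type $K$ contains at least $k-K$ distinct fair bits. So two given labels share such a substring with probability at most
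\[9k^2\,2^{-(k-\min(K,K'))}\leq9k^2e^{-\gamma(2k-K-K')}.\]
Summing over $K$ and $K'$, the third event has probability at most $36k^4n^2e^{-2\gamma k}$.

These three bounds are summable in $k$. A common substring of length $k$ of the encoded sequences decodes to a common substring of length at least $k$. By the Borel--Cantelli lemma and \eqref{eqT}, almost surely $\M_{\lfloor\kappa n/2\rfloor}<k$ for all large $k$. Now $\M_n$ is non-decreasing in $n$ and non-increasing in $r$. Letting $\beta\to\gamma$, we obtain for every $r\geq2$
\begin{equation}\label{eqexup}
\limsup_{n\to\infty}\frac{\M_n}{\log n}\leq\frac1\gamma\qquad\text{almost surely.}
\end{equation}

\subsubsection*{Entropies and conclusion}
Let $K=k+1$ and $\omega_k=(0,1)(1,1)(0,1)\dots\in\cB^k$. There are $c_K$ values of $t$ for which an accepted burst $(t,K)$ writes $z_K$ on $[0,k]$. These events are disjoint, so by \eqref{eqaccept}
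\[P(\omega_k)\geq\frac{c_K\pi_K}{2}=\exp\left(-\frac{a\gamma}{a+1}k+o(k)\right).\]
Since $Z_k(q)\geq P(\omega_k)^q$, we get
\begin{equation}\label{eqexH}
\Hu_q\leq\frac{q}{q-1}\cdot\frac{a\gamma}{a+1}\qquad\text{for all }q>1.
\end{equation}
For $q=q(a,r)$, the right-hand side equals $r\gamma/(r-1)$. The first inequality of Theorem~\ref{thmain} and \eqref{eqexup} therefore give $\M_n/\log n\to1/\gamma$ almost surely. The second inequality of Theorem~\ref{thmain} and \eqref{eqexup}, with $r=2$, give $\Hl_{q(a,2)}\geq2\gamma$. By \eqref{eqmono}, $\frac{q-1}{q}\Hl_q\geq\frac{a\gamma}{a+1}$ for all $q\geq q(a,2)$. Together with \eqref{eqexH}, this proves \eqref{eqHq}. As $r\geq q(a,r)\geq q(a,2)$, Theorem~\ref{thsharp} follows.\qed

\subsection{$\psi$-mixing sources}

For unencoded $\psi$-mixing processes, the R\'enyi entropies exist by subadditivity \cite{LS,HV}. The same method works for $f_*\mu$, once we account for the variable decoded length of the gap.

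\begin{proposition}\label{proppsi}
For a $\psi$-mixing source and $q>1$, the entropy $H_q$ exists and $0<H_q<\infty$.
\end{proposition}

\begin{proof}
Let $\theta=\max_{c}\mu(x_0=c)<1$. Choose $g\geq1$ with $\psi(g)\leq1$ and $(1+\psi(g))\theta<1$. Every cylinder of length $k$ in $\cA^\N$ has measure at most $((1+\psi(g))\theta)^{\lfloor k/g\rfloor}$. Hence $\max_{\omega\in\cB^k}P(\omega)$ and $R(k)$ decay exponentially. So $\Hl_q>0$ and, by \eqref{eqtail}, $\E T_{2g}<\infty$. We already know that $\Hu_q<\infty$.

Let $u\in\cB^k$, $w\in\cB^l$ and $s=\ell(u)$. For $t\geq2g$, the sets $[uvw]$ with $v\in\cB^{2g}$ and $\ell(v)=t$ are disjoint and contained in
\[[u]\cap\sigma^{-(s+g)}\{T_{2g}>t-2g\}\cap\sigma^{-(s+t)}[w].\]
These three events belong to $\cF_0^s$, $\cF_{s+g}^{s+t-g}$ and $\cF_{s+t}^\infty$. Using $\psi(g)\leq1$ twice and summing over $t$, we find $\sum_vP(uvw)\leq4\,\E T_{2g}\,P(u)P(w)$. Thus $Z_{k+2g+l}(q)\leq CZ_k(q)Z_l(q)$ with $C=(4\,\E T_{2g})^q$. The sequence $\log(CZ_{k-2g}(q))$, $k>2g$, is therefore subadditive, and $H_q$ exists by Fekete's lemma.
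\end{proof}

\subsection{Signs of a Gaussian sequence}

Let $(Y_n)$ be a centred stationary Gaussian sequence with a continuous and strictly positive spectral density. Let $X_n$ be the sign of $Y_n$, so that $f(X)$ records the times between sign changes. The sequence $(Y_n)$ is $\rho$-mixing \cite{KR}. Hence so is $(X_n)$, and Corollary~\ref{cor}(ii) applies.

For instance, take unit variance and covariance $g^{-3/2}/10$ at lag $g\geq1$. The events $\{Y_0>0\}$ and $\{Y_g>0\}$ show that $\alpha(g)\geq\frac1{2\pi}\arcsin(g^{-3/2}/10)$. So a slow decay of $\alpha(g)$ allows the loss seen in Theorem~\ref{thsharp}, but does not force it.

\section{Proof of the main results}\label{secproof}

As in \cite{R}, we restart the encoder at every position in order to use the stationarity of $\mu$. Let $E(k,N)$ be the event that there are integers $0\leq t_1,\dots,t_r<N$ with
\[f(\sigma^{t_1}x^1)_1^k=\dots=f(\sigma^{t_r}x^r)_1^k.\]

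\begin{lemma}\label{lemshift}
On $E(k,N)$, with $N$ an integer, we have $\M_{N+k}\geq k-1$. Conversely, almost surely, for all large $n$ and all $k\geq1$, the inequality $\M_n\geq k$ implies $E(k,2n/\kappa)$.
\end{lemma}

\begin{proof}
A position $t<N$ belongs to the $j$-th run of $x$ for some $j\leq N$. The last $k-1$ symbols of $f(\sigma^tx)_1^k$ are then the symbols $j+1,\dots,j+k-1$ of $f(x)$. This proves the first statement. A substring of length $k$ of $f(x)_1^n$ equals $f(\sigma^tx)_1^k$ for some $t<T_n(x)$, so the second statement follows from \eqref{eqT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thup}]
By stationarity and independence, $\P(E(k,N))\leq\lceil N\rceil^rZ_k(r)$. Let $0<\beta<\frac{r-1}{r}\Hl_r$ and $n_k=\lfloor e^{\beta k}\rfloor$. Then $\P(E(k,2n_k/\kappa))$ decays exponentially in $k$. By the Borel--Cantelli lemma and Lemma~\ref{lemshift}, almost surely $\M_{n_k}<k$ for all large $k$. Since $\M_n$ is non-decreasing, $\limsup\M_n/\log n\leq1/\beta$.

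If we only assume $0<\beta<\frac{r-1}{r}\Hu_r$, the same argument applies along an infinite set of $k$, and gives $\liminf\M_n/\log n\leq1/\beta$. When the relevant entropy is zero there is nothing to prove.
\end{proof}

The lower bound rests on the next three statements, whose proofs come after that of the theorem. The first one replaces hypothesis (A).

\begin{lemma}\label{lemruns}
Let $b>0$. If $\alpha(g)=O(g^{-b})$, or if the source is $\rho$-mixing, then $R(s)=O(s^{-b})$.
\end{lemma}

The second one is a birthday estimate for dependent samples. Let $W$ be a finite non-empty set, and let $(\eta_j)_{j\geq1}$ be a stationary sequence with values in $W\cup\{*\}$. For $B\subset W$ we write $P(B)=\P(\eta_1\in B)$; in our application this agrees with the earlier notation. Let $\alpha_*$ and $\rho_*$ be the suprema over $j$ of the coefficients $\alpha$ and $\rho$ between the $\sigma$-algebras generated by $(\eta_i)_{i\leq j}$ and by $(\eta_i)_{i>j}$.

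\begin{proposition}\label{propbirth}
Let $r\geq2$ and $0<\eps\leq\frac1{8r}$. There is a constant $C$, depending only on $r$ and $\eps$, with the following property. Suppose that $P(\omega)\geq p>0$ for all $\omega\in W$, that $\alpha_*\leq P(W)/C$ or $\rho_*\leq1/C$, and that
\[L\geq C\left(P(W)\,p^{r-1}\right)^{-(1+\eps)/r}.\]
Then, with probability at least $1/2$, some element of $W$ occurs in each of $r$ independent copies of $(\eta_1,\dots,\eta_L)$.
\end{proposition}

Note that $\alpha_*$ is compared only with the total mass $P(W)$, and not with $p$ or $1/L$. The third statement takes the place of the Borel--Cantelli lemma.

\begin{lemma}\label{lemas}
Let $Y$ be a stationary $\alpha$-mixing process on a finite alphabet. Let $n_j$ be positive integers and let $G_j\in\cF_0^{n_j}$. Suppose that $n_{j+1}\geq16^jn_j$ and $\P(Y\in G_j)\geq1/2$ for all large $j$. Then almost surely, for all large $j$, there is $0\leq t\leq2\cdot16^jn_j$ with $\sigma^tY\in G_j$.
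\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmain}]
For the first inequality, fix $H>H'>\Hu_q$ and let $\cK$ be the set of all large integers. For the second, fix $H>H'>\Hl_q$ and let $\cK$ be a suitable infinite set of integers. In both cases, if $q>1$, we may assume that
\begin{equation}\label{eqZ}
Z_k(q)\geq e^{-(q-1)H'k}\qquad\text{for all }k\in\cK.
\end{equation}
Fix $\beta>\frac{r-1}{r}H$, and then $0<\eps\leq\frac1{8r}$ with
\begin{equation}\label{eqeps}
\eps+(1+\eps)\frac{r-1}{r}H<\beta.
\end{equation}
Put $n(k)=\lceil e^{\beta k}\rceil$.

\smallskip
\noindent\emph{Claim. For all large $k\in\cK$, there is an event $G(k)\subset E(k,n(k))$ of probability at least $1/2$ which depends only on the coordinates $0,\dots,n(k)$ of $x^1,\dots,x^r$.}
\smallskip

Given $p>0$ and an integer $g\geq1$, let
\[W=\{\omega\in\cB^k:P(\omega)\geq p,\ \ell(\omega)\leq g\}.\]
(Words with a long preimage are also set aside in \cite{R}.) Let $\eta_j=f(\sigma^{2g(j-1)}x)_1^k$ if this word is in $W$, and $\eta_j=*$ otherwise. Then $\eta_j$ depends only on the coordinates $2g(j-1),\dots,2g(j-1)+g$. Hence $\alpha_*\leq\alpha(g)$ and $\rho_*\leq\rho(g)$, and $\eta_1,\dots,\eta_L$ only involve coordinates smaller than $2gL$. By Proposition~\ref{propbirth}, the claim holds if we can choose $p$ and $g$, depending on $k$, so that $W\neq\emptyset$ and, as $k\to\infty$ in $\cK$,
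\begin{gather}
\alpha(g)=o(P(W))\quad\text{or}\quad\rho(g)=o(1),\label{eqneed1}\\
g\left(P(W)\,p^{r-1}\right)^{-(1+\eps)/r}=o(e^{\beta k}).\label{eqneed2}
\end{gather}

\emph{Case (i) with $a=0$.} Take $p=e^{-Hk}$ and $g=\lceil2k/\kappa\rceil$. By \eqref{eqsmb}, $P(W)\to1$. So \eqref{eqneed1} holds because $\alpha(g)\to0$, and \eqref{eqneed2} follows from \eqref{eqeps}.

In the two other cases $q>1$, and we choose $p$ as follows. Let $m(p)$ be the total mass of the words $\omega\in\cB^k$ with $P(\omega)\geq p$. Then
\[Z_k(q)=(q-1)\int_0^1p^{q-2}m(p)\,dp.\]
Suppose that $m(p)p^{q-1}<e^{-(q-1)Hk}$ for all $p$. Splitting the integral at $e^{-Hk}$, and using $m(p)\leq1$ on the first part, we would get $Z_k(q)\leq(1+(q-1)Hk)e^{-(q-1)Hk}$. For large $k$ this contradicts \eqref{eqZ}. So there is $p$ such that $m=m(p)$ satisfies
\begin{equation}\label{eqlevel}
mp^{q-1}\geq e^{-(q-1)Hk}.
\end{equation}
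It follows that $1\geq m\geq p\geq e^{-Hk}$. We also have $P(W)\geq m-\mu(T_k>g)$.

\emph{Case (i) with $a>0$.} Take $g=k\lceil(k^2/m)^{1/a}\rceil$. Then $\alpha(g)=O(m/k^2)$. By \eqref{eqtail} and Lemma~\ref{lemruns}, $\mu(T_k>g)=O(m/k)$. So $P(W)\geq m/2$ for large $k$, and \eqref{eqneed1} holds. The left-hand side of \eqref{eqneed2} is at most a constant times
\[k^{1+2/a}\left(m^{\frac1a+\frac1r}\,p^{\frac{r-1}{r}}\right)^{-(1+\eps)}.\]
The order $q=q(a,r)$ is the solution of $\frac1a+\frac1r=\frac{r-1}{r(q-1)}$. Therefore \eqref{eqlevel} gives
\[m^{\frac1a+\frac1r}\,p^{\frac{r-1}{r}}=\left(mp^{q-1}\right)^{\frac{r-1}{r(q-1)}}\geq e^{-\frac{r-1}{r}Hk},\]
and \eqref{eqneed2} follows from \eqref{eqeps}.

\emph{Case (ii).} Take $g=\lceil e^{\eps k}\rceil$, so that $\rho(g)\to0$. By \eqref{eqtail} and Lemma~\ref{lemruns} with $b>H/\eps$, we have $\mu(T_k>g)=o(e^{-Hk})=o(m)$. So $P(W)\geq m/2$ for large $k$. Then \eqref{eqneed2} follows from \eqref{eqeps} and \eqref{eqlevel} with $q=r$. The claim is proved.

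\smallskip
The process $Y=(x^1_t,\dots,x^r_t)_{t\in\N}$ is $\alpha$-mixing, with coefficient at most $r\alpha(g)$. Indeed, the covariance of two $[0,1]$-valued functions of the past and of the future of one copy is at most $\alpha(g)$ in absolute value, and by Fubini's theorem we can decouple past and future in one copy at a time (see also \cite[Section 5]{Br}).

For the first inequality take $k_j=j^3$. For the second, take $k_j\in\cK$ with $k_j\geq j^3$ and $k_{j+1}-k_j\geq j^2$. In both cases $n_j=n(k_j)$ satisfies $n_{j+1}\geq16^jn_j$ for large $j$. Lemma~\ref{lemas}, applied to $G_j=G(k_j)$, shows that almost surely $E(k_j,3\cdot16^jn_j)$ holds for all large $j$. By Lemma~\ref{lemshift}, almost surely, for all large $j$,
\[\M_{N_j}\geq k_j-1,\qquad\text{where }N_j=4\cdot16^jn_j.\]
Since $\log N_j\sim\beta k_j$, we get $\limsup\M_n/\log n\geq1/\beta$. When $k_j=j^3$ we also have $\log N_{j+1}\sim\log N_j$, so the monotonicity of $\M_n$ gives $\liminf\M_n/\log n\geq1/\beta$. It remains to let $\beta$ decrease to $\frac{r-1}{r}H$, and $H$ to $\Hu_q$ or $\Hl_q$.
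\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemruns}]
Looking at the first and last thirds of a constant block of length $3s$, we get
\[R(3s)\leq R(s)^2+\min\{\alpha(s),\rho(s)R(s)\}.\]
Moreover $R(s)\to0$, because $T_1<\infty$ almost surely. Under either hypothesis, it follows that $R(3s)\leq\frac123^{-b}R(s)+O(s^{-b})$ for large $s$. So $3^{ib}R(3^i)$ is bounded in $i$. Since $R$ is non-increasing, the lemma follows.
\end{proof}

The two remaining proofs use a covariance inequality which is due, up to the constant, to Dehling and Philipp \cite{DP}. We recall how it follows from Grothendieck's inequality.

\begin{lemma}\label{lemcov}
Let $F$ and $F'$ take finitely many values in a real Hilbert space, and be measurable with respect to $\cG$ and $\cG'$. If $\|F\|^2\leq t$ and $\|F'\|^2\leq t$, then
\[\left|\E\langle F,F'\rangle-\langle\E F,\E F'\rangle\right|\leq8t\,\alpha(\cG,\cG').\]
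\end{lemma}

\begin{proof}
Let $v_i$ and $v'_j$ be the values of $F$ and $F'$, and put
\[c_{ij}=\P(F=v_i,F'=v'_j)-\P(F=v_i)\P(F'=v'_j).\]
For signs $s_i,s'_j$, the sum $\sum c_{ij}s_is'_j$ is four times the covariance of two indicators. So its absolute value is at most $4\alpha(\cG,\cG')$. Grothendieck's inequality bounds $|\sum c_{ij}\langle v_i,v'_j\rangle|$ by $K_G\max\|v_i\|\max\|v'_j\|$ times the largest of these sums, and $K_G<2$ by \cite{Kr}.
\end{proof}

We return to the setting of Proposition~\ref{propbirth}. For $B\subset W$, let
\[u_l(B)=\P(\eta_1\notin B,\dots,\eta_l\notin B).\]
We have $u_{l+l'}\leq u_lu_{l'}+\alpha_*$. By iteration, for $\delta>0$ and every integer $D\geq1$,
\begin{equation}\label{eqiter}
u_l(B)\leq1-\delta\quad\Longrightarrow\quad u_{Dl}(B)\leq(1-\delta)^D+\alpha_*/\delta.
\end{equation}
The next lemma is the main step. It says that a family of sets, each of which is often missed, cannot be spread over a part of $W$ whose mass is much larger than $\alpha_*$.

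\begin{lemma}\label{lemspread}
For every $\eps\in(0,1)$ there is a constant $C_1=C_1(\eps)$ with the following property. Let $c,s\in(0,1]$, and suppose that $\alpha_*\leq c/C_1$ and $L\geq C_1c^{-1}s^{-1-\eps}$. Let $\nu$ be a measure of total mass at most $1$ on the family $\{B\subset W:u_L(B)\geq\eps\}$. Then the set
\[W'=\{\omega\in W:\nu(\{B:\omega\in B\})\geq s\}\]
satisfies $P(W')<c$.
\end{lemma}

\begin{proof}
Choose an integer $J\geq32$ with $(J/8)^{1+\eps}\geq J$. Put $\delta=1/(32J)$, choose an integer $D$ with $(1-\delta)^D\leq\eps/2$, and let $C_1=\max\{3D,8/(\eps\delta)\}$. Then $8\alpha_*\leq\eps\delta$. By \eqref{eqiter}, every $B$ with $u_L(B)\geq\eps$ satisfies
\begin{equation}\label{eqrare}
1-u_l(B)\leq\delta\qquad\text{for all }l\leq L/D.
\end{equation}

Say that $B$ is \emph{hit} during an interval $I$ if $\eta_j\in B$ for some $j\in I$. Let $\Phi(I)\in[0,1]$ be the $\nu$-measure of the family of sets hit during $I$. For $t>0$, call $(l,t)$ \emph{attained} if $\P(\Phi([1,l])\geq t)\geq1/2$.

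Assume that $P(W')\geq c$, and let $l_0=\lceil2/c\rceil\leq3/c$. By \eqref{eqiter}, $u_{l_0}(W')\leq e^{-2}+1/C_1<1/2$. If $\eta_j\in W'$ for some $j\leq l_0$, then $\Phi([1,l_0])\geq s$. So $(l_0,s)$ is attained. We now show that
\begin{equation}\label{eqgrow}
(l,t)\text{ attained and }l\leq L/D\quad\Longrightarrow\quad(Jl,Jt/8)\text{ attained}.
\end{equation}

Cut $[1,Jl]$ into consecutive intervals $I_1,\dots,I_J$ of length $l$, and let $\chi_i$ be the indicator of $\{\Phi(I_i)\geq t\}$. Define a random element $F_i$ of $L^2(\nu)$ by $F_i(B)=t/\Phi(I_i)$ if $\chi_i=1$ and $B$ is hit during $I_i$, and $F_i(B)=0$ otherwise. Then
\[0\leq F_i\leq1,\qquad\int F_i\,d\nu=t\chi_i,\qquad\|F_i\|^2\leq t.\]
By \eqref{eqrare}, $\E F_i(B)\leq\delta$. So Lemma~\ref{lemcov} gives, for $i\neq j$,
\[\E\langle F_i,F_j\rangle\leq\delta t+8\alpha_*t\leq2\delta t.\]
The function $1-\prod_i(1-F_i)$ is at most $1$, vanishes on the sets which are not hit during $[1,Jl]$, and is at least $\sum_iF_i-\sum_{i<j}F_iF_j$. Integrating it, we obtain
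\[\Phi([1,Jl])\geq t\sum_i\chi_i-\sum_{i<j}\langle F_i,F_j\rangle.\]
The sum $\sum_i\chi_i$ has mean at least $J/2$ and variance at most $J/4+J^2\alpha_*$. The inequalities of Chebyshev and Markov give
\[\P\Big(\sum_i\chi_i<\frac J4\Big)\leq\frac4J+16\alpha_*\leq\frac14,\qquad
\P\Big(\sum_{i<j}\langle F_i,F_j\rangle>\frac{Jt}{8}\Big)\leq8J\delta=\frac14.\]
This proves \eqref{eqgrow}.

Let $i\geq1$ be the least integer with $(J/8)^is>1$. Then $J^{i-1}\leq(J/8)^{(i-1)(1+\eps)}\leq s^{-1-\eps}$, so $J^{i-1}l_0\leq L/D$. Applying \eqref{eqgrow} $i$ times, we find that $(J^il_0,(J/8)^is)$ is attained. This is impossible, since $\Phi\leq1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propbirth}]
Put $m=P(W)$, $\lambda=\log(4r)$ and
\[N=\left\lceil(1+\lambda)\left(\frac{8}{mp^{r-1}}\right)^{1/r}\right\rceil.\]
Since $p\leq m\leq1$, we have $Nm\geq1$. By taking $C$ large, we can make $L/N^{1+\eps}$ larger than any prescribed function of $r$ and $\eps$. Let $U$ be the set of values of $\eta_1,\dots,\eta_L$, and let $V$ be the set of values of $N$ independent copies of $\eta_1$.

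\emph{Step 1.} We show that, for every random set $A\subset W$ independent of $U$ and of $V$, there is a deterministic set $W'\subset W$ with $P(W')\leq m/(2r)$ and
\begin{equation}\label{eqreplace}
\P(A\cap U=\emptyset)\leq\P\left((A\setminus W')\cap V=\emptyset\right)+2\eps.
\end{equation}

Suppose first that $\alpha_*\leq m/C$. Call $B$ \emph{bad} if $u_L(B)\geq\eps$, and let $\nu$ be the restriction of the law of $A$ to the bad sets. Put $c=m/(2r)$ and $s=\eps/(mN)$. Then $c^{-1}s^{-1-\eps}\leq2r\eps^{-2}N^{1+\eps}$, so Lemma~\ref{lemspread} applies when $C$ is large. For the set $W'$ of that lemma,
\[\P\left(A\text{ is bad},\ (A\setminus W')\cap V\neq\emptyset\right)\leq\sum_{\omega\in W\setminus W'}NP(\omega)\,\nu(\{B:\omega\in B\})\leq Nms=\eps.\]
Since $\P(A\cap U=\emptyset)\leq\eps+\P(A\text{ is bad})$, we obtain \eqref{eqreplace}.

Suppose now that $\rho_*\leq1/C$. We use a doubling argument, of the kind that is classical for variances of $\rho$-mixing sums \cite{Ib}. Put $b=1-\rho_*$; for large $C$ we have $1+b\geq2^{1/(1+\eps)}$. Fix $B$ with $u_L(B)>0$, let $2l\leq L$, and write $u=u_l(B)$. Then $u_{2l}(B)\leq u^2+\rho_*u(1-u)=u(1-b+bu)$, so
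\[\frac1{u_{2l}(B)}-1\geq\frac{1-u}{u}\cdot\frac{1+bu}{1-b+bu}\geq(1+b)\left(\frac1u-1\right).\]
Iterating from $l=1$, we get for large $C$
\[\frac1{u_L(B)}-1\geq(L/2)^{1/(1+\eps)}P(B)\geq\eps^{-2}NP(B).\]
If $NP(B)\geq\eps$, this gives $u_L(B)\leq\eps$. If $NP(B)<\eps$, then $(1-P(B))^N\geq1-\eps$. Hence $u_L(B)\leq(1-P(B))^N+\eps$ for every $B\subset W$, and \eqref{eqreplace} holds with $W'=\emptyset$.

\emph{Step 2.} Let $U^1,\dots,U^r$ and $V^1,\dots,V^r$ be copies of $U$ and $V$, all independent. We exchange them one at a time, as in Lindeberg's method. Start from $W_0=W$. For $i=1,\dots,r$, apply \eqref{eqreplace} to $U^i$, $V^i$ and
\[A=W_{i-1}\cap V^1\cap\dots\cap V^{i-1}\cap U^{i+1}\cap\dots\cap U^r,\]
and put $W_i=W_{i-1}\setminus W'$. Then $P(W_r)\geq m/2$ and, since $2r\eps\leq1/4$,
\[\P(W\cap U^1\cap\dots\cap U^r=\emptyset)\leq\P(S=0)+\frac14,\qquad\text{where }S=|W_r\cap V^1\cap\dots\cap V^r|.\]

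\emph{Step 3.} It remains to show that $\P(S=0)\leq1/4$. If $NP(\omega)\geq\lambda$ for some $\omega\in W_r$, then $\P(S=0)\leq re^{-\lambda}=1/4$. Otherwise every $\omega\in W_r$ satisfies
\[\P(\omega\in V)\geq1-e^{-NP(\omega)}\geq\frac{NP(\omega)}{1+\lambda},\]
and therefore $\E S\geq(N/(1+\lambda))^rp^{r-1}m/2\geq4$. For $\omega\neq\omega'$, the events $\{\omega\in V\}$ and $\{\omega'\in V\}$ are negatively correlated, because their complements are. Hence $\var S\leq\E S$, and $\P(S=0)\leq1/\E S\leq1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemas}]
The idea is that, if the conclusion failed, the past and the distant future would often agree on the largest index $j$ in a given range for which $G_j$ is missed. Mixing rules this out.

Extend $Y$ to a two-sided stationary process, and let $\alpha(\cdot)$ be its mixing coefficient. Let $Q_j[s,t]$ be the event that $\sigma^vY\notin G_j$ for all $s\leq v\leq t$. All indices $j$ below are large. Considering the times $0,2n_j,\dots,2(j-1)n_j$, we get as in \eqref{eqiter}
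\begin{equation}\label{eqsmall}
\P(Q_j[s,s+l])\leq2^{-j}+2\alpha(n_j)\qquad\text{if }l\geq4^jn_j.
\end{equation}
We also have
\begin{equation}\label{eqtrans}
\P\left(Q_j[s,s+l]\,\triangle\,Q_j[s+t,s+t+l]\right)\leq2|t|/l.
\end{equation}
It is enough to check this for $t=1$. The two events have the same probability, and the second minus the first is contained in $\{\sigma^sY\in G_j\}\cap Q_j[s+1,s+l]$. Any $l$ consecutive translates of the latter event are disjoint, so its probability is at most $1/l$.

Fix $j_0\leq j_1$. For $j=j_1,j_1-1,\dots,j_0$ in turn, we choose an integer $l_j\in[4^jn_j,16^jn_j]$ and set
\[B_j^-=Q_j[-2l_j,-l_j],\qquad B_j^+=Q_j[l_j,2l_j].\]
To choose $l_j$, let $D_j$ be the event that none of the $B_i^\pm$ with $j<i\leq j_1$ occurs, and let $w_j(l)=\P(D_j\cap Q_j[0,l])$. We take $l_j=4^sn_j$, with $j\leq s\leq2j$, such that
\begin{equation}\label{eqdoubling}
w_j(l_j)\leq2w_j(4l_j)+2^{-j}.
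\end{equation}
This is possible: if \eqref{eqdoubling} fails for $s=j,\dots,2j-1$, then $w_j(4^{2j}n_j)\leq2^{-j}$, and it holds for $s=2j$.

For $i>j$ we have $l_i\geq4^in_{j+1}\geq4^il_j$. By \eqref{eqtrans}, a time translation by at most $2l_j$ changes $D_j$ by an event of probability at most $\sum_{i>j}8l_j/l_i\leq2^{-j}$. By stationarity,
\[\P(D_j\cap B_j^\pm)\leq w_j(l_j)+2^{-j},\qquad w_j(4l_j)\leq\P(D_j\cap B_j^-\cap B_j^+)+2^{-j}.\]
With \eqref{eqdoubling}, this yields
\begin{equation}\label{eqboth}
\P\left(D_j\cap(B_j^-\cup B_j^+)\right)\leq4\,\P(D_j\cap B_j^-\cap B_j^+)+8\cdot2^{-j}.
\end{equation}

Let $e_{j_0},\dots,e_{j_1}$ be orthonormal vectors. Put $F^+=e_j$ if $j$ is the largest index in $[j_0,j_1]$ for which $B_j^+$ occurs, and $F^+=0$ if there is no such index. Define $F^-$ in the same way from the events $B_j^-$. Then $D_j\cap B_j^-\cap B_j^+=\{F^-=F^+=e_j\}$. Summing \eqref{eqboth} over $j$, we get
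\[\P\Big(\bigcup_{j=j_0}^{j_1}(B_j^-\cup B_j^+)\Big)\leq4\,\E\langle F^-,F^+\rangle+16\cdot2^{-j_0}.\]
The vector $F^-$ depends only on coordinates at most $0$, and $F^+$ only on coordinates at least $n_{j_0}$. By Lemma~\ref{lemcov} and \eqref{eqsmall},
\[\E\langle F^-,F^+\rangle\leq\max_j\P(B_j^+)+8\alpha(n_{j_0})\leq2^{-j_0}+10\,\alpha(n_{j_0}).\]
Finally, $Q_j[0,2\cdot16^jn_j]\subset B_j^+$ whichever $l_j$ was chosen, and our bounds do not depend on $j_1$. Letting $j_1\to\infty$, we conclude that
\[\P\Big(\bigcup_{j\geq j_0}Q_j[0,2\cdot16^jn_j]\Big)\leq20\cdot2^{-j_0}+40\,\alpha(n_{j_0}).\]
The right-hand side tends to $0$ as $j_0\to\infty$, which proves the lemma.
\end{proof}

\end{document}
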